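# Epochs Can Compound: A Theoretical Analysis of Multi-Epoch Scaling in Feature Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Scaling laws for repeated data value $K$ epochs at no more than $K$ times the dataset. Yan et al. (2025) confirmed this picture in linear regression and left open what happens when features are learned. We study the question for single-index models in dimension $d$, trained by projected SGD with batch size one and random reshuffling. If the target has information exponent $p\ge3$, one pass needs $\tilde\Omega(d^{p-1})$ samples, however it is tuned. Repetition changes this in two ways.

1. For a class of symmetric targets that includes every even Hermite polynomial of degree $p\ge4$, a neuron with small weights needs $d^{p-1}e^{-\Theta(K)}$ samples when trained for $K$ epochs, down to a floor of $\tilde\Theta(d)$. The effective reuse rate is therefore $e^{\Theta(K)}$.
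2. For skewed targets, two epochs already reach the floor.

In both cases a constant learning rate suffices, and repeated data succeeds in polynomially fewer steps than fresh data. The gain comes from the sampling noise of the dataset, whose variance depends on the hidden feature.

## 1 Introduction

When fresh data runs short, models are trained for several epochs. Muennighoff et al. (2023) modeled a repeated sample as a fresh sample at a discount. Yan et al. (2025) formalized the discount through the *effective reuse rate*, the factor by which a one-pass dataset must grow to match $K$ epochs. In linear regression they proved that this rate is about $K$ at first and then saturates. They named networks with feature learning as the next case to understand.

There is reason to expect a different answer there. Experiments have found tasks where a small repeated dataset beats a large one at the same number of steps (Charton and Kempe, 2024; Kopiczko et al., 2026; Liu et al., 2026). No discount can describe this. We therefore ask: *when the model must discover a feature, how many samples does ordinary $K$-epoch SGD need, as a function of $K$?*

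**Our Contributions.** We work in the single-index model, the standard setting for the theory of feature learning. We find that **an additional epoch can multiply the value of a dataset**.

1. In Section 4 we prove upper and lower bounds of the form $d^{p-1}e^{-\Theta(K)}$ on the sample complexity for a class of symmetric targets. The effective reuse rate grows exponentially for $\Theta(\log d)$ epochs and saturates at $\tilde\Theta(d^{p-2})$.
2. In the same section we show that no learning rate schedule or activation rescues one-pass training. Thus $\tilde O(d)$ steps on repeated data achieve what takes $\tilde\Omega(d^{p-1})$ steps on fresh data.
3. In Section 5 we show that for skewed targets, two epochs over $\tilde O(d)$ samples suffice.
4. Technically, we prove a concentration bound for reshuffled sums along nonconvex trajectories (Lemma B.2). Its leading term has no logarithmic factor, which lets us obtain a constant gain per epoch.

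## 2 Related Work

**Data Reuse in Linear Models.** Pillaud-Vivien et al. (2018), Lin et al. (2025) and Yan et al. (2025) identify regimes where repeated samples are as useful as fresh ones. In those results, repetition helps by supplying more optimization steps.

**Single-Index Models.** Ben Arous et al. (2021) found the threshold $d^{p-1}$ for online SGD with small steps. Smoothing the loss lowers it to $d^{p/2}$ (Damian et al., 2023). Transforming the labels, or using a loss that does so, can lower it to about $d$ (Mondelli and Montanari, 2019; Damian et al., 2024; Joshi et al., 2024). Our results concern unmodified SGD. Barzilai and Shamir (2026) also prove lower bounds for SGD from the structure of its noise.

**Comparison with Work on Batch Reuse.** The discovery that reuse can overcome the information exponent is due to Dandi et al. (2024), Lee et al. (2024) and Arnaboldi et al. (2024).

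- Dandi et al. obtain weak recovery in a constant number of full-batch steps, with symmetric targets excluded. Section 5 uses their mechanism and obtains strong recovery with batch size one.
- Lee et al. and Arnaboldi et al. cover symmetric targets, using each batch in two *consecutive* steps of a modified update. We show that ordinary epochs with stable step sizes behave differently: they need $\Omega(\log d)$ uses of each sample.
- Kovačević et al. (2026) separate full-batch gradient descent from one-pass SGD by a factor of $\log d$ for quadratic targets. Our separation is $\tilde\Omega(d^{p-2})$.

We know of no earlier two-sided tradeoff between samples and epochs in this model.

**Techniques.** Outlying eigenvalues of weighted sample covariances are central to spectral estimation (Lu and Li, 2020) and to the analysis of gradient descent when $N\asymp d$ (Montanari and Wang, 2026). Stöger and Soltanolkotabi (2021) connect small weights with power iteration. We also borrow the coupling of two runs from Jin et al. (2017) and the random-sign argument from Chen et al. (2019). The use of unvisited samples to analyze reshuffling follows Shamir (2016).

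## 3 Preliminaries

**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms, and $h_k$ for the orthonormal Hermite polynomials. Asymptotics are as $d\to\infty$ with the target and loss fixed, and all statements hold for sufficiently large $d$. Tildes hide powers of $\log d$.

**Single-Index Problem.** Fix a unit vector $w^*\in\mathbb R^d$. Samples follow
$$x\sim\mathcal N(0,I_d),\qquad z=\langle w^*,x\rangle,\qquad y=f(z)+\xi .$$

**Assumption 3.1 (Labels).** The link $f$ has polynomial growth. The noise $\xi$ is independent, centered and sub-Gaussian, possibly zero. We have $\mathbb Ey^2=1$ and $f=\sum_{k\ge p}f_kh_k$ with $f_p\ne0$ and $p\ge3$. The integer $p$ is the *information exponent*.

We learn a unit vector $w$, whose *alignment* is $m=\langle w,w^*\rangle$. We score it by the excess test loss of the best head on that feature:
$$\mathcal R(w):=\inf_g\mathbb E\big(f(z)-g(\langle w,x\rangle)\big)^2=\sum_kf_k^2(1-m^{2k}).$$
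This tends to $0$ as $|m|\to1$, and to the trivial value $\mathbb Ef^2$ as $m\to0$.

**Assumption 3.2 (Loss).** Up to a function of $y$, the loss at $u=\langle w,x\rangle$ is $\chi(u)-y\sigma(u)$ with $\sigma,\chi\in C^3$. The values $\sigma'(0),\chi'(0)$ and the second and third derivatives are bounded in absolute value by some $B\ge1$.

The square loss with activation $\sigma$ corresponds to $\chi=\sigma^2/2$. On the sphere, the population loss is a constant minus $\Gamma(m):=\sum_kf_k\sigma_km^k$, where $\sigma=\sum_k\sigma_kh_k$. Our positive results use a standard monotonicity condition.

**Assumption 3.3 (Monotonicity).** For some $\mu\in(0,1]$, we have $\Gamma'(m)/m^{p-1}\ge\mu$ whenever $0<|m|\le1$.

**Multi-Epoch SGD.** Draw $N$ i.i.d. samples and a uniformly random unit vector $w_0$. The indices $j_0,\dots,j_{KN-1}$ run through $K$ independent uniform permutations of the samples. With $\psi_i(u):=y_i\sigma'(u)-\chi'(u)$, the update is
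$$w_{t+1}=\frac{w_t+\eta_t\psi_{j_t}(\langle w_t,x_{j_t}\rangle)x_{j_t}}{\|w_t+\eta_t\psi_{j_t}(\langle w_t,x_{j_t}\rangle)x_{j_t}\|},\qquad m_t:=\langle w_t,w^*\rangle .$$

We take $K\le d$ and $N_{\min}\le N\le d^p$, where $N_{\min}:=\lceil d\log^{C_0}d\rceil$ for a large constant $C_0$. The floor costs only logarithms. Indeed, the iterates lie in the span of $w_0$ and the inputs, so $\mathbb Em_t^2\le(N+1)/d$.

Fix any constant $S\ge1$. A deterministic schedule is *stable* if $0\le\eta_t\le S/\sqrt{Nd}$ for all $t$. In this range, also used by Ben Arous et al. (2021), the squared step lengths in an epoch sum to $O(1)$.

**Definition 3.1 (Effective Reuse Rate).** Fix a target loss $\mathcal R_0\in(0,\mathbb Ef^2)$. Let $N^*(K)$ be the least $N\ge N_{\min}$ for which some stable schedule gives $\mathcal R(w_{KN})\le\mathcal R_0$ with probability at least $1/2$. The effective reuse rate is $E(K):=N^*(1)/N^*(K)$.

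This is the counterpart of the rate $E(K,N)$ of Yan et al. (2025), taken at the dataset size where $K$ epochs first reach the target.

## 4 Multi-Epoch Scaling for Symmetric Targets

### 4.1 Main Results

The relevant statistic of the target is
$$\rho:=\mathbb E[y^2z^2],$$
which measures how the size of the label varies with the feature. Call the loss *$\varepsilon$-nearly quadratic* if
$$|\sigma'(0)|,\quad|\sigma''(0)-1|,\quad|\chi'(0)|,\quad|\chi''(0)|,\quad\|\sigma'''\|_\infty,\quad\|\chi'''\|_\infty$$
are all at most $\varepsilon$.

**Theorem 4.1 (Multi-Epoch Data Scaling Law).** Let Assumptions 3.1 and 3.2 hold.

**(a)** Suppose that $p$ is even, $\rho>2$, and Assumption 3.3 holds. There is $\varepsilon>0$, depending only on $B$ and the law of $(z,y)$, with the following property. If the loss is $\varepsilon$-nearly quadratic and $\eta_t\equiv s/\sqrt{Nd}$ for a small enough constant $s>0$, then for some constants $c,C>0$,
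$$\Pr\Big(|m_{KN}|<1-(d/N)^{\frac1{2p}}\Big)\le C\Big(\frac{d^{p-1}}N\Big)^{\frac1{4p-8}}e^{-cK}+o(1).$$

**(b)** Suppose that $f$ is even. There is a constant $C$ such that, if $N\le e^{-CK}d^{p-1}$, every stable schedule satisfies
$$\Pr\Big(\max_{t\le KN}|m_t|\le(d/N)^{\frac1{2p-4}}\Big)\ge\frac34 .$$

Part (b) needs neither monotonicity nor a nearly quadratic loss.

**Theorem 4.2 (Epochs Compound).** Under the hypotheses of both parts of Theorem 4.1, there are constants $c,C>0$ such that
$$\max\{N_{\min},e^{-CK}d^{p-1}\}\le N^*(K)\le\max\{N_{\min},Ce^{-cK}d^{p-1}\}.$$
Consequently, with $E_{\max}:=d^{p-1}/N_{\min}=\tilde\Theta(d^{p-2})$,
$$c\min\{e^{cK},E_{\max}\}\le E(K)\le C\min\{e^{CK},E_{\max}\}.$$

**Example.** Let $f=\pm\sqrt\kappa\,h_p$ with $p\ge4$ even, and let the noise have variance $1-\kappa$. Then $\rho=1+2p\kappa$, so any signal fraction $\kappa>1/(2p)$ is enough.

Train the neuron $1-\cos(r\langle w,x\rangle)$ with the square loss, where the weight norm $r\le1$ is a small constant. After dividing the loss by $r^2$, we have $\sigma(u)=(1-\cos ru)/r^2$ and $\chi=r^2\sigma^2/2$. This loss has $B=3$ and is $3r$-nearly quadratic. Since $\sigma_p\neq0$, Assumption 3.3 holds for one sign of $f$. Negating the neuron's output handles the other sign.

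The advantage of repetition does not come from restricting the one-pass baseline.

**Theorem 4.3 (No Tuning Rescues One Pass).** Let Assumption 3.1 hold. Consider any update on fresh samples of the form
$$w_{t+1}\propto w_t+\big(\alpha_t(\langle w_t,x_t\rangle)\,y_t+\beta_t(\langle w_t,x_t\rangle)\big)x_t ,$$
where the functions $\alpha_t,\beta_t$ may depend arbitrarily on the past. There is a constant $C$ such that, with probability $1-o(1)$, we have $|m_t|\le d^{-1/2}\log^Cd$ for all $t\le d^{p-1}/\log^Cd$.

**Repeated Data Beats Fresh Data at Equal Compute.** In Theorem 4.1(a), take $N=N_{\min}$ and let $K$ be a large multiple of $\log d$. The loss tends to zero within $\tilde O(d)$ steps. By Theorem 4.3, the same number of steps on fresh data leaves it at the trivial value. Under the definition of Yan et al. (2025), which compares expected losses at a given $N$, this yields
$$E(K,N)=\tilde\Omega(N^{p-2})\quad\text{at}\quad K=O(\log N).$$

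**Data Is a Poor Substitute for Epochs.** For $N\ll d^{p-1}$, Theorem 4.1 shows that $\Theta(\log(d^{p-1}/N))$ epochs are necessary and sufficient. A dataset of size $d^{p-1.01}$ needs the same order of epochs as one of size $\tilde O(d)$.

### 4.2 Proof Sketch

**Step 1: The Sampling Noise Contains the Feature.** While the alignment is small, an epoch acts approximately as $I+sM$, where
$$M:=\frac1{\sqrt{Nd}}\sum_{i}y_ix_ix_i^\top .$$
This matrix has mean zero, and its bulk spectrum is $[-2,2]$. However, the entries coupling $w^*$ to the other directions have $\rho$ times the usual variance. For $\rho>2$ they create an eigenvalue near $\rho/\sqrt{\rho-1}>2$, whose eigenvector correlates with $w^*$. Repeating the dataset applies the same $M$ again and amplifies this eigenvector.

**Step 2: Reshuffling Controls the Dependence.** Given the data and the past, the next sample is uniform among those not yet visited in the epoch. The mean over these samples concentrates uniformly in $w$, and the remainder is a martingale.

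**Step 3: Two Runs Separate.** Nonlinear errors are much larger than the initial alignment $d^{-1/2}$. We therefore compare two runs whose initializations differ along $w^*$. The errors in their difference are proportional to that difference, and its relative size grows by a constant factor per epoch.

**Step 4: The Population Gradient Finishes.** Once the relative difference reaches order $(d/N)^{1/(2p-4)}$, the population gradient forces one of the runs to escape within half an epoch. Solving $e^{cK}d^{-1/2}=(d/N)^{1/(2p-4)}$ gives the scaling law.

For the lower bound, we compare SGD with a run confined to the orthogonal complement of $w^*$. Their distance grows by at most a constant factor per epoch.

## 5 Two Epochs Suffice for Skewed Targets

Without symmetry, the second epoch pushes directly along $w^*$. With $a\sim\mathcal N(0,1)$, define
$$\varsigma:=\mathbb E[y^2z]\;\mathbb E[\sigma'(a)\sigma''(a)].$$

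**Theorem 5.1.** Let Assumptions 3.1–3.3 hold. Suppose that $\varsigma\ne0$ if $p$ is even, and that $\varsigma>0$ if $p$ is odd. Let $\eta_t\equiv s/\sqrt{Nd}$ for a small enough constant $s>0$. Then for all $K\ge2$ and $N$ in the range of Section 3, with probability $1-o(1)$,
$$|m_{KN}|\ge1-(d/N)^{\frac1{2p}}.$$
Together with Theorem 4.3, this gives $E(2)=\tilde\Omega(d^{p-2})$.

The loss need not be nearly quadratic here. For example, take a softplus neuron with the square loss and $f=(h_5-h_4)/\sqrt2$. Then $\sigma_4<0$, $\sigma_5=0$ and $\varsigma\ne0$. One pass needs $\tilde\Omega(d^3)$ samples, while two epochs need $\tilde O(d)$.

## 6 Conclusion

With feature learning, the effective reuse rate can grow exponentially in the number of epochs, or become polynomial in $d$ at the second epoch. A law that only discounts repeated samples cannot cover these cases.

Several questions remain open.

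- We train one neuron and evaluate it with its best head. Jointly trained wide networks are not covered, and we make no empirical claim about language models.
- Theorem 4.1(a) needs $\rho>2$ and a nearly quadratic loss. We do not prove that either condition is necessary.
- The lower bound for $K\ge2$ covers stable schedules only.
- The constants in the two exponents do not match.

## Appendix A. Additional Notation

**Conventions.**

- "W.h.p." means with probability $1-d^{-\omega(1)}$, which permits union bounds over polynomially many events.
- $L$ is a power of $\log d$ that may increase from line to line. We choose $C_0$ so large that every product below of $L$ with a positive power of $d/N$ tends to zero.
- Unless stated otherwise, $C$ depends only on $B$ and the law of $(z,y)$. The $o(1)$ terms may depend on all fixed constants.
- $P:=I-w^*w^{*\top}$.

**Removing the Normalization.** Let $c_\chi:=\mathbb E[a\chi'(a)]$ for $a\sim\mathcal N(0,1)$, and define
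$$G_i(W):=\|W\|\,\psi_i\big(\langle W/\|W\|,x_i\rangle\big)x_i+c_\chi W .$$
With $\tilde\eta_t=\eta_t/(1-c_\chi\eta_t)$, the recursion
$$W_{t+1}=W_t+\tilde\eta_tG_{j_t}(W_t)$$
satisfies $w_t=W_t/\|W_t\|$. Since $\tilde\eta_t=(1+o(1))\eta_t$, we drop the tilde.

We start from $W_0=v+\zeta w^*$. Here $v$ is a uniform unit vector orthogonal to $w^*$. The variable $\zeta$ is independent of $v$, and $\sqrt{d-1}\,\zeta$ has Student's distribution with $d-1$ degrees of freedom. Then $w_0$ is uniform, and the density of $\zeta$ is $O(\sqrt d)$.

**The Population Field.** At a unit vector $w$ with alignment $m$, the vector $\mathbb E[y\sigma'(\langle w,x\rangle)x]$ has tangential part $\Gamma'(m)(w^*-mw)$. Its radial coefficient is $\sum_{k\ge p}f_kq_km^k$, where $q_k$ are the Hermite coefficients of $u\sigma'(u)$. Hence
$$b(W):=\mathbb EG_i(W)=\|W\|\Gamma'(m)w^*+U(m)W ,$$
where $U$ is a power series with no terms of degree below $p$. Differentiating gives, for $|m|\le1/2$,
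$$|U(m)|\le C|m|^p,\qquad|\Gamma''(m)|\le C|m|^{p-2},\qquad\|\nabla b(W)-\Gamma''(m)w^*w^{*\top}\|\le C|m|^{p-1}.\tag{A.1}$$

Write $\tilde G_t:=G_{j_t}-b$ and $Q_t:=y_{j_t}x_{j_t}x_{j_t}^\top$. Since $p\ge3$, we have $\mathbb E[yxx^\top]=0$.

## Appendix B. Concentration under Reshuffling

A *score* is a function $\psi(u)=\psi(u;x,y)$, twice continuously differentiable in $u$, such that
$$|\psi(0)|+|\psi'(0)|+\sup|\psi''|\le3B(1+|y|),\qquad\sup|\psi'|\le(1+|y|)\log d .$$
The functions $y\sigma'-\chi'$ and $yu$ are scores. If the loss is $\varepsilon$-nearly quadratic, so is $(y\sigma'-\chi'-yu)/\varepsilon$.

For a score $\psi$, let $\mathfrak F_\psi$ consist of all averages of the fields
$$F(x,y)=A\big(\psi'(\langle w,x\rangle)\langle e,x\rangle+\theta\,\psi(\langle w,x\rangle)\big)x,\qquad\|A\|,\|w\|,\|e\|,|\theta|\le1 ,$$
where $A$ is a matrix. Write $F_i=F(x_i,y_i)$, and let $\mathbb EF$ be the mean over a fresh sample.

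**Lemma B.1.** Fix a score and a set $I$ of $n\le N$ indices. W.h.p., for all $F\in\mathfrak F_\psi$ and all unit vectors $q$:

1. $\|\sum_{i\in I}(F_i-\mathbb EF)\|\le C\sqrt{dn}+dL$.
2. $\sum_{i\in I}(1+z_i^2)\|F_i\|^2\le Cdn+d^2L$, and each summand is at most $d^2L$.
3. $\sum_{i\in I}\langle q,F_i\rangle^2\le L(n+d^2)$.

*Proof.* Put $\nu=1+|y|+|z|$ and $\bar x=(x,1)$. W.h.p., every sample has $\nu_i\le L$ and $d/2\le\|x_i\|^2\le2d$.

Suppose $\varphi(u)=\varphi(u;x,y)$ satisfies $|\varphi(0)|+\sup|\varphi'|\le\Lambda\nu^4$ and $\sup|\varphi|\le L\nu^4$, where $\Lambda\le L$. We claim that w.h.p.
$$\sup_{\|w\|\le1}\Big\|\sum_{i\in I}\Big(\varphi_i(\langle w,x_i\rangle)\bar x_i\bar x_i^\top-\mathbb E\big[\varphi(\langle w,x\rangle)\bar x\bar x^\top\big]\Big)\Big\|\le C\Lambda\sqrt{dn}+dL.\tag{B.1}$$

Multiply $\varphi$ by $\mathbf 1\{\nu\le L\}$, which changes the means by $d^{-\omega(1)}$. For a unit vector $q\in\mathbb R^{d+1}$, let
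$$X=\big(\varphi(\langle w,x\rangle)-\varphi(\langle w',x\rangle)\big)\langle q,\bar x\rangle^2 .$$
Bound two factors of $|X|^k$ by the Lipschitz condition and the others by the supremum. Cauchy–Schwarz then gives $\mathbb E|X|^k\le C\Lambda^2\|w-w'\|^2k!\,L^{k-2}$ for $k\ge2$. By Bernstein's inequality, the centered sum of $n$ copies has absolute value at most $C\Lambda\|w-w'\|\sqrt{nu}+Lu$, except with probability $2e^{-u}$.

Let $q$ range over a $1/4$-net of the sphere. Chain $w$ from $0$ through $2^{-j}$-nets of the ball, of sizes at most $(3\cdot2^j)^d$, for $j\le C\log d$. Use $u=Cdj$ at level $j$. The bounds sum to $C\Lambda\sqrt{dn}+dL$. The base point $w=0$ obeys the same Bernstein bound. The final discretization error is negligible, because the sum is $\mathrm{poly}(d)$-Lipschitz in $w$. This proves (B.1).

By convexity and the identity $\psi(u)=\psi(0)+u\int_0^1\psi'(\theta u)\,d\theta$, it suffices to treat the fields $\psi(0)x$ and $\psi'(\langle w,x\rangle)\langle e,x\rangle x$.

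Part 1 is (B.1) with $\varphi\equiv\psi(0)$ and with $\varphi=\psi'$, where $\Lambda\le C$.

For part 2, use $\varphi\equiv(1+z^2)\psi(0)^2$ and $\varphi=(1+z^2)\psi'^2$. The expectations in (B.1) have norm at most $C$, since $|\psi'(u)|\le C\nu(1+|u|)$. The deviations are at most $L\sqrt{dn}+dL\le n+2dL^2$. Now multiply by $\|x_i\|^2\le2d$. The bound on each summand is immediate.

Part 3 follows from $\sup_{\|q\|=1}\sum_i\langle q,x_i\rangle^4\le C(n+d^2)$. This holds w.h.p. because the $\ell_2\to\ell_4$ norm of an $n\times d$ Gaussian matrix is 1-Lipschitz and, by Chevet's inequality, has mean at most $\sqrt d+(3n)^{1/4}$. ∎

Call a sequence *predictable* if its $t$-th term depends only on the dataset, the initializations and $j_0,\dots,j_{t-1}$. Write $\mathbb E_t$ for the corresponding conditional expectation.

**Lemma B.2 (Reshuffled Sums).** Let $F^t\in\mathfrak F_\psi$ and $H_t\ge0$ be predictable. W.h.p., on every window of $\ell\le2N$ consecutive steps,
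$$\Big\|\sum_tH_t(F^t_{j_t}-\mathbb EF^t)\Big\|\le(C\sqrt{d\ell}+dL)\max_tH_t,\qquad\sum_t(1+z_{j_t}^2)\|F^t_{j_t}\|^2\le Cd\ell+d^2L .$$

*Proof.* A window meets at most three epochs, so we may assume it lies in one. First take $H_t\equiv1$.

Let $I_t$ be the set of indices not yet used in the epoch, and let $n_t=|I_t|$. Each $I_t$ is independent of the data, so w.h.p. all of them satisfy Lemma B.1. Replace $F^t$ by zero whenever $I_t$ does not. This preserves predictability.

Given the past, $j_t$ is uniform on $I_t$. The $n_t$ are distinct positive integers, so $\sum n_t^{-1/2}\le2\sqrt\ell$ and $\sum n_t^{-1}\le L$. Therefore
$$\sum_t\|\mathbb E_tF^t_{j_t}-\mathbb EF^t\|\le C\sqrt{d\ell}+dL .$$

Adapted variables $X_t\in[0,R]$ satisfy $\sum X_t\le2\sum\mathbb E_tX_t+R\log^2d$ w.h.p., because $\mathbb E_te^{X_t/R}\le e^{2\mathbb E_tX_t/R}$. With part 2 of Lemma B.1, this proves the second claim. It also gives $\sum\|Y_t\|^2\le Cd\ell+d^2L$ for $Y_t:=F^t_{j_t}-\mathbb E_tF^t_{j_t}$.

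Let $\Sigma_t$ be the sum of the $Y_{t'}$ in the window with $t'<t$. Put $R=\sqrt{d\ell}+d$ and $\Phi_t=(R^2+\|\Sigma_t\|^2)^{1/2}$. By concavity of the square root,
$$\Phi_{t+1}\le\Phi_t+\langle\Sigma_t/\Phi_t,Y_t\rangle+\frac{\|Y_t\|^2}{2R}.$$
The middle terms are martingale differences bounded by $dL$. By part 3 of Lemma B.1, their total conditional variance is at most $L(\ell+d^2)$. Freedman's inequality bounds their sum by $L(\sqrt\ell+d)$ w.h.p. Hence $\|\sum Y_t\|\le C\sqrt{d\ell}+dL$.

For general weights, fix the start of the window and let $\bar H_t$ be the running maximum of $H_t$ from that time. Apply the case just proved to $(H_t/\bar H_t)F^t$, with $0/0=0$, on every suffix of the window. Since $\bar H_t$ is nondecreasing, summation by parts completes the proof. ∎

At $W$ with direction $w$, the derivative of $G_i(W)-c_\chi W$ along a unit vector $e$ is
$$\big(\psi_i'(\langle w,x_i\rangle)\langle e-\langle e,w\rangle w,x_i\rangle+\langle e,w\rangle\psi_i(\langle w,x_i\rangle)\big)x_i .$$
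This is a field in $\mathfrak F_\psi$. Integrating along segments, we obtain the following for $\eta=s/\sqrt{Nd}$ and any predictable $W_t,W'_t$. W.h.p., on windows of length at most $2N$,
$$\Big\|\eta\sum_t\tilde G_t(W_t)\Big\|\le Cs\max_t\|W_t\|,\qquad\Big\|\eta\sum_t\big(\tilde G_t(W_t)-\tilde G_t(W_t')\big)\Big\|\le Cs\max_t\|W_t-W'_t\| .\tag{B.2}$$
The same bounds hold for the field $W\mapsto Q_tW$. For an $\varepsilon$-nearly quadratic loss, they hold for $W\mapsto\tilde G_t(W)-Q_tW$ with $C\varepsilon s$ in place of $Cs$.

## Appendix C. Proof of Theorem 4.1(a)

### C.1 Step I: The Outlier

**Lemma C.1.** If $\rho>2$, then $\|PMP\|\to2$ in probability, and both $\lambda_{\max}(M)$ and $\|M\|$ tend in probability to $\lambda_\rho:=\rho/\sqrt{\rho-1}$.

*Proof.* We use the spectrum universality theorem of Brailovskaya and van Handel (2024). Let $X$ be a deterministic symmetric $d\times d$ matrix plus a sum of independent centered symmetric matrices of norm at most $R$. Let $X_G$ be Gaussian with the same mean and entry covariance. Define
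$$\mathsf s^2=\|\mathbb E(X-\mathbb EX)^2\|,\qquad\mathsf s_*^2=\sup_{\|q\|=\|q'\|=1}\operatorname{Var}\langle q,Xq'\rangle .$$
The theorem states that, except with probability $de^{-u}$, the Hausdorff distance between the spectra of $X$ and $X_G$ is at most
$$C\big(\mathsf s_*u^{1/2}+R^{1/3}\mathsf s^{2/3}u^{2/3}+Ru\big).$$

Truncate the summands of $M$ to $|y_i|\le L$ and $\|x_i\|^2\le2d$. W.h.p. this leaves $M$ unchanged, and it alters the mean and covariance by $d^{-\omega(1)}$. Now $R\le L\sqrt{d/N}$, $\mathsf s=O(1)$ and $\mathsf s_*=O(d^{-1/2})$. Taking $u=2\log d$, we may replace both $M$ and $PMP$ by their Gaussian models.

Write $x=(z,g)$. The variables $yzg_j$, $yg_jg_k$ for $j<k$, and $y(g_j^2-1)$ are uncorrelated, with variances $\rho$, $1$ and $2$. Up to $O_{\mathbb P}(d^{-1/2})$ in norm, the Gaussian model is therefore
$$\begin{pmatrix}0&\sqrt\rho\,q^\top\\ \sqrt\rho\,q&\mathsf W\end{pmatrix},$$
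where $q\sim\mathcal N(0,I_{d-1}/d)$ and $\mathsf W$ is an independent GOE matrix with off-diagonal variance $1/d$. In particular $\|\mathsf W\|\to2$.

Eigenvalues outside the spectrum of $\mathsf W$ solve $\lambda=\rho\,q^\top(\lambda-\mathsf W)^{-1}q$. For $\lambda>2$ the right side is decreasing, and by the semicircle law it tends to $\rho(\lambda-\sqrt{\lambda^2-4})/2$. The limiting equation has the unique root $\lambda_\rho>2$. The negative side is symmetric. ∎

### C.2 Step II: Leaving a Narrow Band Ensures Recovery

Steps II and III use only Assumptions 3.1–3.3. Let $\eta=s/\sqrt{Nd}$ with $s/\mu$ small. For a large constant $C_1$, set
$$\bar m:=(C_1\eta d/\mu)^{1/p}.$$
Then
$$\eta N\bar m^p=C_1s^2/\mu,\qquad 2\bar m\le(d/N)^{\frac1{2p}},\qquad d^{-1/2}\ll\bar m\le\log^{-3}d .$$
Let $\tau_1$ be the first time at which $|m_t|>\bar m$.

**Lemma C.2.** W.h.p., $|m_t|\ge1-2\bar m$ for all $\tau_1+N/2\le t\le KN$.

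*Proof.* Taylor expansion gives
$$m_{t+1}-m_t=\eta\langle w^*-m_tw_t,G_{j_t}(w_t)\rangle+O\big(\eta^2\|G_{j_t}(w_t)\|^2\big).$$
Each step has size at most $\eta dL=o(\bar m)$. The population part of the first term is $\eta(1-m_t^2)\Gamma'(m_t)$.

By Lemma B.2, the rest contributes at most
$$C\eta\big(\sqrt{d\ell}+dL+\ell\sqrt{d/N}\big)$$
on a window of any length $\ell$. The last term accounts for cutting long windows into pieces of length $N$.

Put $\delta=2^{-p}\mu\bar m^{p-1}$. We have
$$C\eta\sqrt{d\ell}\le\frac{\eta\delta\ell}4+\frac{C^2\eta d}\delta,\qquad\frac{\eta d}\delta=\frac{2^p\bar m}{C_1},\qquad\sqrt{d/N}=o(\delta).$$
For large $C_1$, the total error is thus at most $\eta\delta\ell/2+\bar m/8$.

On $[\bar m/2,1-\bar m]$ we have $(1-m^2)\Gamma'(m)\ge\delta$. Over any $\ell$ consecutive steps taken from points in this interval, $m_t$ therefore increases by at least $\eta\delta\ell/2-\bar m/8$. Since $\eta\delta N\to\infty$, a run that exceeds $\bar m$ reaches $1-\bar m$ within $o(N)$ steps. The same inequality then keeps it above $1-2\bar m$.

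For even $p$, the negative side is symmetric. For odd $p$, the drift is also at least $\delta$ on $[-\bar m,-\bar m/2]$. Since $|m_0|<\bar m/2$ w.h.p., the run then cannot exit on the negative side. ∎

### C.3 Step III: Two Runs Inside the Band

Write $V_t=PW_t$. Then
$$V_t-V_{t_0}=\eta\sum_{t_0\le t'<t}\big(P\tilde G_{t'}(W_{t'})+U(m_{t'})V_{t'}\big).\tag{C.1}$$
Before $\tau_1$, we have $\eta N|U(m_t)|\le Cs^2/\mu$ and $\|W_t-V_t\|\le\bar m\|W_t\|$. So (B.2) gives, w.h.p.,
$$\|W_t-V_{t_0}\|\le Cs\|V_{t_0}\|\qquad\text{for }t_0\le t\le t_0+2N,\ t<\tau_1.\tag{C.2}$$

Take a second run $W_t'$ with the same data, order and $v$, and with an independent copy $\zeta'$ of $\zeta$. Let $\tau$ be the first time either run leaves the band $|m|\le\bar m$. The runs are conditionally i.i.d., so Jensen's inequality gives
$$\Pr(\tau_1>t)^2\le\Pr(\tau>t).\tag{C.3}$$
Label the runs so that $\Delta:=\zeta-\zeta'>0$. Put $D_t=W_t-W_t'$, so that $D_0=\Delta w^*$.

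**Lemma C.3.** Let $p$ be even, fix $\vartheta\in(0,1]$, and let $s$ be small enough. W.h.p. the following holds whenever $\langle w^*,D_{t_0}\rangle\ge\vartheta\|D_{t_0}\|$. There are numbers $\beta_t\ge0$ such that, with
$$r_t:=\|D_{t_0}\|+\sum_{t_0\le t'<t}\beta_{t'},\qquad\bar r_t:=r_t/\|V_{t_0}\|,$$
all $t<\tau$ in $[t_0,t_0+2N]$ satisfy:

1. $\|D_t-D_{t_0}-(r_t-r_{t_0})w^*\|\le Csr_t$.
2. $\eta(b(W_t)-b(W_t'))=\beta_t(w^*+o(1))$.
3. $\bar r_t\le1$ and $\bar r_{t+1}\ge\bar r_t\big(1+c\eta\max\{\bar r_t,|m_t|\}^{p-2}\big)$, where $c=c(p,\vartheta,\mu)>0$.

*Proof.* We use induction on $t$. Statement 1 at time $t$ follows from (B.2) and statements 1 and 2 at earlier times, since these give $\|D_{t'}\|\le2r_{t'}\le2r_t$. Statement 1 in turn implies
$$\|D_t\|\le2r_t,\qquad\langle w^*,D_t\rangle\ge\vartheta r_t/2 .$$

Both runs lie in the band, so $\langle w^*,D_t\rangle\le\bar m(2\|W_t\|+\|D_t\|)$. Hence $r_t=o(\|W_t\|)$, and (C.2) gives $\bar r_t\le1$. It also follows that every point $W'_t+\theta D_t$ with $\theta\in[0,1]$ has norm $(1+o(1))\|W_t\|$ and alignment $|m(\theta)|\le2\bar m$.

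Define
$$\beta_t:=\eta\langle w^*,D_t\rangle\int_0^1\Gamma''(m(\theta))\,d\theta .$$
Assumption 3.3 and the evenness of $p$ give $\Gamma''(m)\ge\mu|m|^{p-2}$ near zero. The remainder in (A.1) has one more power of $|m|$, which proves statement 2.

Finally, an affine function $l$ satisfies $\int_0^1|l|^{p-2}\ge c_p\max\{|l(0)|,|l(1)|\}^{p-2}$. For $l(\theta)=\langle w^*,W_t'+\theta D_t\rangle$, this maximum is at least $|m_t|\|W_t\|$ and at least $\vartheta r_t/4$. Together with (C.2), this proves statement 3. ∎

### C.4 Step IV: Compounding Across Epochs

Put $\gamma=(\lambda_\rho-2)/6$. By Lemma C.1, with probability $1-o(1)$,
$$\lambda_{\max}(M)\ge2+5\gamma,\qquad\|PMP\|\le2+\gamma,\qquad\|M\|\le\lambda_\rho+1 .$$
By interlacing, all other eigenvalues of $M$ are at most $2+\gamma$.

Let $v_1$ be the top unit eigenvector, with its sign chosen so that $\alpha:=\langle v_1,w^*\rangle\ge0$. From $\lambda_{\max}(M)\le\|PMP\|+3\alpha\|M\|$ we get $\alpha\ge\alpha_0:=\gamma/(\lambda_\rho+1)$. For small $s$, the matrix $A:=I+sM$ is positive semidefinite.

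**One epoch.** Suppose that $\tau>(k+1)N$ and that $D_{kN}$ satisfies the hypothesis of Lemma C.3 with $\vartheta=\alpha_0^2/8$. Let $\beta^{(k)}$ be the sum of $\beta_t$ over the epoch. Split
$$\tilde G_t(W_t)-\tilde G_t(W_t')=Q_tD_{kN}+Q_t(D_t-D_{kN})+\big[\tilde G_t(W_t)-\tilde G_t(W_t')-Q_tD_t\big].$$
Every sample appears once in the epoch, so $\eta\sum_tQ_t=sM$. Bounding the other two terms by (B.2) and Lemma C.3 gives
$$D_{(k+1)N}=AD_{kN}+\beta^{(k)}w^*+\epsilon_k,\qquad\|\epsilon_k\|\le Cs\big((s+\varepsilon)\|D_{kN}\|+\beta^{(k)}\big).\tag{C.4}$$
Splitting (C.1) in the same way around $Q_tV_{kN}$, and using (C.2), gives
$$\|V_{(k+1)N}\|\le\big(1+s\|PMP\|+Cs(s/\mu+\varepsilon)\big)\|V_{kN}\|\le\big(1+(2+2\gamma)s\big)\|V_{kN}\| .\tag{C.5}$$
Here and below, we first choose $\varepsilon$ small in terms of $C,\gamma,\alpha_0$, and then choose $s$ small.

**An invariant cone.** Let $\Pi=I-v_1v_1^\top$. Write $D_{kN}=a_kv_1+g_k+e_k$, where
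$$g_0=\Delta\Pi w^*,\quad g_{k+1}=Ag_k+\beta^{(k)}\Pi w^*,\qquad e_0=0,\quad e_{k+1}=Ae_k+\Pi\epsilon_k .$$
We show by induction that
$$\|g_k\|\le2a_k/\alpha,\qquad\|e_k\|\le\alpha a_k/2 .\tag{C.6}$$
This holds at $k=0$, since $a_0=\alpha\Delta$.

Assume (C.6). Then $\|D_{kN}\|\le4a_k/\alpha$. The vector $g_k$ is a nonnegative combination of the vectors $A^j\Pi w^*$, and $\langle w^*,A^j\Pi w^*\rangle\ge0$. Hence
$$\langle w^*,D_{kN}\rangle\ge\alpha a_k/2\ge\alpha^2\|D_{kN}\|/8 .$$
So (C.4) applies, and our choice of $\varepsilon$ and $s$ gives $\|\epsilon_k\|\le\frac{\alpha^2}4(\gamma sa_k+\beta^{(k)})$. It follows that
$$\begin{aligned}a_{k+1}&\ge(1+(2+4\gamma)s)a_k+\alpha\beta^{(k)}/2,\\ \|g_{k+1}\|&\le(1+(2+\gamma)s)\|g_k\|+\beta^{(k)},\\ \|e_{k+1}\|&\le(1+(2+\gamma)s)\|e_k\|+\tfrac{\alpha^2}4(\gamma sa_k+\beta^{(k)}).\end{aligned}$$
These inequalities give (C.6) at $k+1$. Combining the first with (C.5), whenever $\tau>kN$ we have
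$$\|D_{kN}\|/\|V_{kN}\|\ge\alpha_0\Delta(1+\gamma s)^k .\tag{C.7}$$

**The last epoch.** Let $t_0=(K-1)N$ and $T_1=t_0+\lfloor N/2\rfloor$, and suppose $\tau>T_1$. Put $r_*=C_*(d/N)^{1/(2p-4)}$.

By statement 3 of Lemma C.3, $\bar r_t$ doubles from a value $r$ within $1+1/(c\eta r^{p-2})$ steps. If $\bar r_{t_0}\ge r_*$, it therefore exceeds $1$ within
$$O(\log d)+\frac{2N}{csC_*^{p-2}}<\frac N3$$
steps, provided the constant $C_*$ is large. This contradicts $\bar r_t\le1$.

So $\bar r_{t_0}<r_*$, and (C.7) forces $\Delta<r_*(1+\gamma s)^{-(K-1)}/\alpha_0$. The density of $\zeta$ is $O(\sqrt d)$, so
$$\Pr(\tau>T_1)\le CC_*\Big(\frac{d^{p-1}}N\Big)^{\frac1{2p-4}}(1+\gamma s)^{-(K-1)}+o(1).$$
Inequality (C.3) and Lemma C.2 complete the proof. ∎

## Appendix D. Proof of Theorems 4.1(b) and 4.2

Constants may now depend on $S$. Define an auxiliary run by
$$Z_0=v,\qquad Z_{t+1}=Z_t+\eta_tPG_{j_t}(Z_t).$$
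It stays orthogonal to $w^*$, so $b(Z_t)=0$, and it uses the data only through $(Px_i,y_i)$. Let $\mathcal G$ be generated by all $(Px_i,y_i,|z_i|)$, the order and the initialization. Since $f$ is even, the signs of the $z_i$ are independent and uniform given $\mathcal G$.

The difference $D_t:=W_t-Z_t$ satisfies
$$D_{t+1}=D_t+\eta_t\big(\tilde G_t(W_t)-\tilde G_t(Z_t)\big)+\eta_t\big(b(W_t)-b(Z_t)\big)+\iota_tw^*,\tag{D.1}$$
where $\iota_t:=\eta_t\|Z_t\|\,\psi_{j_t}(\langle Z_t/\|Z_t\|,x_{j_t}\rangle)\,z_{j_t}$.

Cut each epoch into $n_0$ nearly equal windows. If the constant $n_0$ is large, Lemma B.2 gives both bounds in (B.2) on each window, with weights $\eta_t$ and with $1/8$ in place of $Cs$. In particular, $\|Z_t\|/\|Z_{t_0}\|\in[6/7,8/7]$ on a window starting at $t_0$.

**The forcing term.** The second bound of Lemma B.2 and $\|x_i\|^2\ge d/2$ show that, w.h.p., $\sum\iota_t^2\le C\|Z_{t_0}\|^2/d$ on every window. This event is $\mathcal G$-measurable.

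The indices within a window are distinct, so given $\mathcal G$ the partial sums of $\iota_t$ are Rademacher sums. By the maximal form of Hoeffding's inequality, all partial sums in the $i$-th window have absolute value at most $Ci\|Z_{t_0}\|/\sqrt d$, except with probability $2^{-i}/8$. These probabilities sum to at most $1/8$.

**The drift.** Put $\bar q=c(d/N)^{1/(2p-4)}$ with $c$ small. As long as $\|D_t\|\le\bar q\|Z_t\|$, inequality (A.1) gives $\|b(W_t)-b(Z_t)\|\le C\bar q^{\,p-2}\|D_t\|$. Since $\sum\eta_t\le2S\sqrt{N/d}$ on a window, the drift there contributes at most $\frac18\max\|D_t\|$.

**The recursion.** Let $\theta_i$ be the maximum of $\|D_t\|/\|Z_t\|$ on the $i$-th window, endpoints included, and let $\theta_0=|\zeta|$. Up to and including the first time this ratio exceeds $\bar q$, equation (D.1) gives
$$\max_t\|D_t\|\le\tfrac43\big(\|D_{t_0}\|+Ci\|Z_{t_0}\|/\sqrt d\big),$$
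and hence $\theta_i\le2\theta_{i-1}+Ci/\sqrt d$.

With probability at least $0.95$ we have $\theta_0\le2/\sqrt d$, and then $\theta_i\le C2^{n_0K}/\sqrt d$ for all $i$. If $N\le e^{-C'K}d^{p-1}$ with $C'$ large, this is below $\bar q$, so the ratio never exceeds $\bar q$. Therefore $|m_t|\le2\bar q$ throughout training. The total failure probability is at most $1/8+0.05+o(1)<1/4$. This proves Theorem 4.1(b). ∎

For Theorem 4.2, the two parts of Theorem 4.1 and the formula for $\mathcal R$ give the bounds on $N^*(K)$. At $K=1$ they give $N^*(1)=\Theta(d^{p-1})$. Dividing yields the bounds on $E(K)$. ∎

## Appendix E. Proof of Theorem 4.3

In this section, $L\ge\log^2d$ is a fixed, sufficiently large power of $\log d$. Put $m_-=L^8/\sqrt d$ and $m_+=L^9/\sqrt d$.

Consider one step from $w$, whose alignment is $m$. Write $x=aw+x^\perp$ with $x^\perp\perp w$. Then $\langle w^*,x^\perp\rangle=\sqrt{1-m^2}\,g$, where $a$ and $g$ are independent standard Gaussians. Let $\gamma=\alpha(a)y+\beta(a)$. The next alignment is $m'=m\cos\phi+\Xi$, where
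$$(\cos\phi,\sin\phi)=\frac{(1+\gamma a,\ \gamma\|x^\perp\|)}{\sqrt{(1+\gamma a)^2+\gamma^2\|x^\perp\|^2}},\qquad\Xi=\frac{\sqrt{1-m^2}\,g\sin\phi}{\|x^\perp\|}.$$

Let $\mathcal T$ be the event that $|a|,|g|,|y|\le L$ and $d/2\le\|x^\perp\|^2\le2d$. W.h.p. it holds at every step. On $\mathcal T$ we have $|\Xi|\le2m_-|\sin\phi|/L^7$.

When $m_-\le|m|\le m_+$, define
$$X:=\big(-\tfrac14\sin^2\phi+\operatorname{sgn}(m\cos\phi)\,\Xi/m_-\big)\mathbf 1_{\mathcal T},$$
and otherwise put $X=0$. In the first case, $|m'|\le|m|+m_-X$ on $\mathcal T$. If $|m\cos\phi|\ge|\Xi|$, this follows from $|\cos\phi|\le1-\frac12\sin^2\phi$. Otherwise it follows from $|m'|\le2|\Xi|\le m_-/2$ and $X\ge-1/2$.

Using $e^X\le1+X+X^2$, we obtain
$$\mathbb E[e^X\mid a]-1\le-\tfrac1{10}\mathbb E[\sin^2\phi\,\mathbf 1_{\mathcal T}\mid a]+\mathbb E[\operatorname{sgn}(m\cos\phi)\,\Xi\,\mathbf 1_{\mathcal T}\mid a]/m_- .\tag{E.1}$$

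Fix $a$ with $|a|\le L$, and let $\theta=\sqrt{d(\alpha(a)^2+\beta(a)^2)}$. Given $a$, the variable $z$ has law $\mathcal N(ma,1-m^2)$. So $y$ has conditional mean $o(1)$, second moment $1+o(1)$ and bounded fourth moment. By the Paley–Zygmund inequality, $d\gamma^2\ge\theta^2/4$ with probability bounded below. On $\mathcal T$ we have $\sin^2\phi\ge c\min\{1,d\gamma^2\}$. The first term of (E.1) is therefore at most $-c\min\{1,\theta^2\}$.

**Large steps.** If $\theta\ge L^{-2}$, the first term dominates the second, which is at most $2L^{-7}$. So the right side of (E.1) is negative.

**Small steps.** If $\theta<L^{-2}$, then on $\mathcal T$ we have $\cos\phi>0$ and $\sin\phi/\|x^\perp\|=\gamma(1+O(L\theta))$. Also $\mathbb E[\gamma g\mid a]=\alpha(a)\mathbb E[yg\mid a]$. The second term of (E.1) is thus at most
$$\theta\big(|\mathbb E[yg\mid a]|+d^{-\omega(1)}\big)+C\theta^2/L^5 .$$
Maximizing over $\theta$ bounds (E.1) by $C\,\mathbb E[yg\mid a]^2+d^{-\omega(1)}$.

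**Summing over time.** The Hermite expansion gives
$$\mathbb E[yg\mid a]=\sqrt{1-m^2}\sum_{k\ge p}\sqrt k\,f_km^{k-1}h_{k-1}(a).$$
Averaging over $a$ yields $\mathbb Ee^X\le1+Cm_+^{2p-2}$, conditionally on the past.

Let $T=m_+^{-(2p-2)}=d^{p-1}/L^{18(p-1)}$. By Markov's inequality and a union bound, w.h.p. the sum of $X$ over every window within the first $T$ steps is at most $L/2$.

W.h.p. we also have $|m_0|<m_-$, and no step increases $|m|$ by more than $m_-$. To cross $m_+$, the run would need a window with $\sum X\ge L-2$. Hence $|m_t|\le m_+$ for all $t\le T$. ∎

## Appendix F. Proof of Theorem 5.1

Constants may now depend on $\mu$ and $\varsigma$, but not on $s$. Let $T_1=N+\lfloor N/2\rfloor$. By Lemma C.2, it suffices to show that $\Pr(\tau_1>T_1)=o(1)$.

Condition on $v$, and let $a_i=\langle v,x_i\rangle$, which is independent of $(z_i,y_i)$. Let $q_i$ be the centered version of $\psi_i(a_i)Px_i$, and let $g_i$ be the centered version of $\psi_i'(a_i)z_ix_i$. Both have covariance of bounded operator norm. Put $\Sigma_t=\eta\sum_{t'<t}q_{j_{t'}}$.

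**First-order expansion.** On $\{\tau_1>T_1\}$, relations (C.1), (C.2) and (B.2) give
$$W_t=v+\Sigma_t+O(s^2),\qquad\|\Sigma_t\|=O(s)\qquad(t\le T_1).$$
Kolmogorov's inequality in each epoch gives $\max_t|\langle v,\Sigma_t\rangle|=o_{\mathbb P}(1)$. Hence $\|W_t\|=1+O(s^2)$ and $w_t=v+\Sigma_t+O(s^2)$.

**Second-order expansion.** Consider
$$Y:=\eta\sum_{t<T_1}\|W_t\|\,\langle w^*,\tilde G_t(w_t)\rangle .$$
We replace $\|W_t\|$ by $1$, linearize $w\mapsto\psi(\langle w,x\rangle)$ at $v$, and replace $w_t-v$ by $\Sigma_t$. Each change costs $O(s^3)$ by Lemma B.2. For the linearization, choose $\delta=Cs$ so that $\|w_t-v\|\le\delta$, and apply the lemma at the points $(w_t-v)/\delta$ to the score
$$u\mapsto\delta^{-2}\big(\psi(\langle v,x\rangle+\delta u)-\psi(\langle v,x\rangle)-\delta u\,\psi'(\langle v,x\rangle)\big).$$
We obtain
$$Y=\eta\sum_{t<T_1}\langle w^*,\tilde G_t(v)\rangle+\eta^2\sum_{t'<t<T_1}\langle g_{j_t},q_{j_{t'}}\rangle+O(s^3).$$

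The first sum is centered with variance $O(\eta^2N)=o(1)$. In the second, the terms with $j_t\ne j_{t'}$ form a centered degenerate bilinear sum with variance $O(\eta^4N^2d)=o(1)$. Exactly $\lfloor N/2\rfloor$ terms have $j_t=j_{t'}$. Each $\langle g_i,q_i\rangle/d$ has bounded variance and mean
$$\mathbb E[\psi(a)\psi'(a)z]+o(1)=\varsigma+o(1),$$
because $\mathbb E[yz]=\mathbb Ez=0$. Thus $Y=s^2\varsigma/2+O(s^3)+o_{\mathbb P}(1)$.

On $\{\tau_1>T_1\}$ we have $\langle w^*,W_{T_1}-W_0\rangle=o(1)$. The population drift must therefore cancel $Y$:
$$\eta\sum_{t<T_1}\langle w^*,b(W_t)\rangle=-s^2\varsigma/2+O(s^3)+o_{\mathbb P}(1).\tag{F.1}$$

**Odd $p$.** Inside the band, the left side of (F.1) is nonnegative. For small $s$, this contradicts $\varsigma>0$ outside an event of probability $o(1)$.

**Even $p$.** For small $s$, equation (F.1) gives $\eta\sum_t|m_t|^{p-1}\ge cs^2$. Hence
$$\eta\sum_t|m_t|^{p-2}\ge cs^2/\bar m\ge\log^2d .$$
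Suppose the second run also stays in the band until $T_1$. Lemma C.3 with $t_0=0$ and $\vartheta=1$ then gives
$$1\ge\bar r_{T_1}\ge\Delta e^{c\log^2d}.$$
Such a small $\Delta$ has probability $o(1)$. So $\Pr(\tau>T_1)=o(1)$, and (C.3) completes the proof. ∎
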